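# ONE NEWTON STEP BOUNDS THE ERROR AT EVERY RESPONSE: A SHORT PROOF OF THE EFFECTIVE-RESISTANCE BOUND FOR PREFERENCE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *The Comparison Graph Determines What RLHF Can Learn* bounds the error of a Bradley–Terry reward model at each response by an effective resistance, with no factor of the feature dimension. The argument given there assumes that a nonlinear remainder is negligible. The simplest complete argument we know controls that remainder by perturbing a random matrix and solving an implicit inequality for the error. We give a proof that needs neither step. After one Newton step from the true parameter, Cauchy–Schwarz shows that the gradient is small, and concavity places the maximiser nearby. One scalar Chernoff bound finishes the proof.

The argument has explicit constants, proves that the maximiser exists, and covers the whole self-concordant regime to which the theorem is scoped. It also improves the product $d\log(1/\delta)$ in the parameter bound to a sum. We show that a scope condition is unavoidable and that the leading constant 1 printed in the parameter bound is false. Separately, we derive the paper's three minimax lower bounds from one calculation.

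## 1 INTRODUCTION

A preference dataset is a graph whose vertices are responses and whose edges are comparisons. Anonymous (2027), cited below as CG, studies the maximum likelihood estimate of a linear reward on this graph. Its main result, CG Theorem 3, states that with probability $1-\delta$,

$$|\hat r(v)-r^\star(v)-c_v|\le C\sqrt{\frac{R(v)\log(2|V|/\delta)}{\kappa}}\quad\text{for all }v,\qquad \|\hat\theta-\theta^\star\|_L\le\sqrt{\frac{d\log(1/\delta)}{\kappa}}. \tag{1}$$

Here $L$ is the feature-weighted Laplacian, $R(v)$ is an effective resistance, $c_v$ is an offset shared by a connected component, and $\kappa$ bounds the curvature from below. CG restricts both bounds to the regime in which the self-concordant expansion of Bach (2010) is accurate.

**Finding** Throughout that regime, the *whole Euclidean length* of the nonlinear remainder is at most *one standardised coordinate* of the score, taken along an edge. This fact is deterministic, and it reduces the theorem to a union bound.

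**Why the remainder matters** Choose coordinates in which the Fisher information is the identity. The error is then the score $g$ plus a remainder. Each fixed coordinate of $g$ has order 1, while $\|g\|$ can have order $\sqrt d$. Bach's estimate allows a remainder as long as a multiple of $\|g\|$, which would put $\sqrt d$ back into the pointwise bound. CG's proof takes the remainder to be of lower order without bounding it. Jun et al. (2021) do bound it, and Table 1 compares their route with ours.

Table 1: The two complete arguments.

| Task | Jun et al. (2021) | This paper |
|---|---|---|
| Linearise | Form a secant matrix that depends on the unknown $\hat\theta$ | Evaluate the gradient at the explicit point $\theta^\star+g$ |
| Bound the remainder | Apply a resolvent identity and two matrix comparisons | Apply Cauchy–Schwarz once |
| Localise $\hat\theta$ | Derive an implicit inequality for the largest margin error, solve it, and substitute back | Check the sign of a derivative on a sphere, which also proves existence |
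| Control the score | Bernstein bounds on design vectors and a net, under a sample-size condition | One Chernoff bound on the same directions, valid for every design |

**Contributions**

1. **A short, complete proof of the upper bounds** (Theorem 1). It uses two elementary lemmas, both proved in Appendix A, and no result from CG or from the theory of self-concordant functions.
2. **One proof for three lower bounds** (Theorem 2). It replaces the separate arguments for CG Theorem 4(a)–(c) and improves their conclusions.
3. **The extent of the regime** (Section 5). We find the resistance threshold for the pointwise bound, sharp up to a constant on paths. Theorem 1 does not depend on this supplement.

## 2 RELATED WORK

**Self-concordant analysis** Comparing the logistic estimate with one Newton step from the truth, by means of $|\sigma''|\le\sigma'$, is the method of Bach (2010, Proposition 2). Our Lemma 4 refines that argument. It retains the margins that the step actually produces, where Bach bounds them by the length of the step. Kuchibhotla (2018) and Spokoiny (2025) develop related expansions for more general estimators.

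**Single functionals in logistic regression** The closest earlier result is Theorem 1 of Jun et al. (2021), which improves on Li et al. (2017). It gives a dimension-free confidence width when $\xi^2(d+\log(|E|/\delta))\lesssim1$, with $\xi$ as in Eq. 3. The idea of applying scalar concentration to the design vectors themselves is theirs. We keep it, together with their use of a net, and simplify the deterministic part. Mason et al. (2022) examine whether the dependence on $d$ in that condition is needed, using the bias of coordinatewise estimates. Our path example adapts that idea.

**Comparison graphs** For one-hot features, resistance bounds appear in Hendrickx et al. (2019) and Chen (2023). Han et al. (2026) also start from a single preconditioned step, then use a surrogate likelihood and estimates on voltage profiles. Yang & Ma (2026) obtain entrywise bounds from algebraic connectivity by a level-set argument. These last two results reach sparse graphs that ours does not, but concern one free parameter per item.

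**Lower bounds** Spectral lower bounds for pairwise comparisons appear in Shah et al. (2016). Li & Xu (2026) give a trace-of-inverse lower bound for parametric utilities, along with a finite-sample analysis of the estimate. Our lower-bound proof is Assouad's method (see Yu, 1997) with a weighted absolute loss, and we claim no new technique for it.

## 3 SETUP: THE LAPLACIAN AND THE QUADRATIC REGIME

**Data and model** Let $(V,E)$ be the comparison graph and $\phi:V\to\mathbb R^d$ a feature map. The reward is $r_\theta(v)=\langle\theta,\phi(v)\rangle$, and $\hat r,r^\star$ denote its values at $\hat\theta,\theta^\star$. List the comparisons, with repetitions, as $(v_i,u_i)$ for $i\le n$, and set $x_i=\phi(v_i)-\phi(u_i)$. The outcomes $y_i\in\{0,1\}$ are independent with means $\sigma(z_i)$, where $z_i=\langle\theta^\star,x_i\rangle$ and $\sigma(z)=1/(1+e^{-z})$. The log-likelihood $\ell$ satisfies

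$$\nabla\ell(\theta)=\sum_i\big(y_i-\sigma(\langle\theta,x_i\rangle)\big)x_i,\qquad -\nabla^2\ell(\theta)=\sum_i\sigma'(\langle\theta,x_i\rangle)\,x_ix_i^\top. \tag{2}$$

**The Laplacian** Put $L=\sum_ix_ix_i^\top$, which is CG's $L_\phi^{(n)}$, and $\|u\|_L^2=u^\top Lu$. Let $S=\operatorname{span}\{x_i\}$ have dimension $d_0$, where $1\le d_0\le d$, and let $\lambda_1\le\dots\le\lambda_{d_0}$ be the nonzero eigenvalues of $L$.

Since $\sigma$ is injective, two parameters give the same law exactly when their difference is orthogonal to $S$. Thus $\langle a,\theta\rangle$ is identifiable exactly when $a\in S$, which is CG Theorem 1. For the upper bounds we therefore take $\theta^\star,\hat\theta\in S$, where $\ell$ is strictly concave.

**Gauge and resistance** Let $a_v$ be $\phi(v)$ minus the mean feature of its connected component. Summing differences along paths shows that $a_v\in S$. Define $R(v)=a_v^\top L^+a_v$, and let $c_v$ be the mean of $\hat r-r^\star$ over that component. Then

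$$\hat r(v)-r^\star(v)-c_v=\langle a_v,\hat\theta-\theta^\star\rangle.$$

**Curvature and scope** As in CG, assume $|z_i|\le B_\infty$ and put $\kappa=\sigma'(B_\infty)$. With $w_i=\sigma'(z_i)=\operatorname{Var}(y_i)$, the Fisher information $F=\sum_iw_ix_ix_i^\top$ satisfies $F\succeq\kappa L$. Define

$$\xi^2=\max_i x_i^\top F^+x_i,\qquad \nu^2=\nabla\ell(\theta^\star)^\top F^+\nabla\ell(\theta^\star),\qquad \mathcal Q=\{\xi\nu\le\tfrac12\}. \tag{3}$$

The number $\xi^2$ is at most the largest edge resistance $x_i^\top L^+x_i$ divided by $\kappa$.

We call the event $\mathcal Q$ the *quadratic regime*. CG describes its regime only in words and refers to Bach for the expansion. The hypothesis of that expansion (Bach, 2010, Proposition 2) is

$$\nu\,\max_i\|x_i\|_2\le\tfrac12\sqrt{\lambda_{\min}(F|_S)}.$$

This hypothesis implies $\mathcal Q$, and coincides with it in coordinates where $F$ is the identity.

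## 4 WHAT ONE NEWTON STEP DECIDES

We state the results here and prove them in Appendix A.

### 4.1 Error at each response and in the whole parameter

For $\delta\in(0,1)$ write $\Lambda=\log(2|V|/\delta)$ and $\Gamma=d_0\log5+\log(2/\delta)$.

**Theorem 1 (Upper bounds).** *For every design and every $\delta\in(0,1)$ there is an event $\mathcal G$ of probability at least $1-\delta$ with the following property. On $\mathcal G\cap\mathcal Q$, the likelihood has a unique maximiser $\hat\theta\in S$, and*

$$|\hat r(v)-r^\star(v)-c_v|\le\sqrt{\frac{20\,R(v)\,\Lambda}{\kappa}}\qquad\text{for every }v\in V, \tag{4}$$

$$\|\hat\theta-\theta^\star\|_L\le\sqrt{\frac{40\,\Gamma}{\kappa}},\qquad \|\hat\theta-\theta^\star\|_2\le\sqrt{\frac{40\,\Gamma}{\kappa\lambda_1}}. \tag{5}$$

*If $40\xi^2\Gamma\le1$, then $\mathcal G\subseteq\mathcal Q$, so all these conclusions hold with probability at least $1-\delta$.*

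In words: the chance that the quadratic regime holds and a bound fails is at most $\delta$, whatever the graph, the features or the sample size. Small edge resistances make the regime itself likely.

Eq. 4 is CG's pointwise bound with $C=\sqrt{20}$. For $\delta\le\frac12$ we have $\sqrt{40\Gamma}\le14\sqrt{d\log(1/\delta)}$, so Eq. 5 gives CG's parameter bound with an absolute constant in front. Section 5.1 shows that the printed bound needs both a constant and a restriction on $\delta$. Eq. 5 is stronger in order, since it adds the rank and the confidence term instead of multiplying them.

### 4.2 Three lower bounds from one inequality

Let $b_1,\dots,b_{d_0}$ be orthonormal eigenvectors of $L$ for $\lambda_1,\dots,\lambda_{d_0}$.

**Theorem 2 (Lower bound).** *For $1\le k\le d_0$, let $\Theta_k=\{\sum_{j\le k}\pm\lambda_j^{-1/2}b_j\}$. Every estimator $\tilde\theta$ satisfies*

$$\max_{\theta\in\Theta_k}\mathbb E_\theta\|\tilde\theta-\theta\|_2\ge\frac12\Big(\sum_{j\le k}\lambda_j^{-1}\Big)^{1/2}. \tag{6}$$

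*If $\operatorname{null}(L)\ne\{0\}$, its worst-case risk over $\operatorname{null}(L)$ is infinite.*

In words: the costs of weak directions add in square. Taking $k=1$ gives CG Theorem 4(a), with $0.5$ in place of $0.457$. Bounding the sum below by $k/\lambda_k$ gives part (b), with $k$ in place of $\log k$. Jensen's inequality gives part (c).

## 5 TESTING THE STATEMENT ON EXACT EXAMPLES

### 5.1 The printed parameter bound needs a correction

Take $d$ edges with orthonormal difference vectors, compare each $m$ times, and let $\theta^\star=0$ and $\kappa=\frac14$. As $m\to\infty$, we have $\mathbb P(\mathcal Q)\to1$. Each coordinate of $\hat\theta$ is an empirical log-odds, so the central limit theorem gives $\kappa\|\hat\theta\|_L^2\Rightarrow\chi_d^2$.

For $d=1$ and $\delta=0.05$, the second bound in Eq. 1 therefore fails with limiting probability $\mathbb P(\chi_1^2>\log20)>0.08$. For $d=3$, no constant repairs it for all $\delta$ near 1, because $\mathbb P(\chi_3^2\le C\log(1/\delta))=O((1-\delta)^{3/2})$.

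### 5.2 How far the regime extends

**Proposition 3 (Resistance threshold).**

(a) *If $\xi^2(\Lambda+d_0/\Lambda)\le1/500$, then with probability at least $1-\delta$ the maximiser exists and Eqs. 4 and 5 hold.*

(b) *Consider a consistently oriented path with one-hot features, $m$ comparisons on each edge, and every true margin equal to $B_\infty=1$. Let $\delta\le\frac14$. Suppose that with probability at least $1-\delta$ the maximiser exists and Eq. 4 holds with $C$ in place of $\sqrt{20}$. Then $\xi^2(\Lambda+d_0/\Lambda)\le C'$, where $C'$ depends only on $C$.*

In words: a path needs about $\Lambda$ comparisons per edge for the estimate to exist, and about $d_0/\Lambda$ to keep its accumulated bias within the bound. The corresponding resistance condition suffices for every graph and feature map.

In particular, Eq. 1 is false without a scope condition. On a path with $m^2$ edges the maximiser exists with probability tending to one, yet no absolute constant works in the pointwise bound. Appendix B proves the proposition.

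## 6 DISCUSSION

**What makes the proof short** Every random quantity we estimate is an explicit function of the score, so the unknown error never appears on both sides of an inequality. The graph serves only to count directions, and $\kappa$ enters only when Fisher norms are converted to resistances. The same proof therefore gives the confidence bound of Jun et al. (2021), up to constants, for any fixed logistic design.

**Limitations and scope** We prove CG's theorem within its stated regime, made precise by Eq. 3, and with the correction required by Section 5.1. The constants are not optimised. Proposition 3 is sharp in the worst case, and particular graphs can do better. The regime excludes some practical datasets: if the $n$ vectors $x_i$ are linearly independent, every outcome is separable and no maximiser exists.

## A PROOFS

For the upper bounds, work on $S$ and replace $x_i,a_v,\theta$ by $F^{-1/2}x_i,F^{-1/2}a_v,F^{1/2}\theta$. Margins and reward errors are unchanged. Write $\|\cdot\|$ for the Euclidean norm in the new coordinates, and put $g=\nabla\ell(\theta^\star)$. Then

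$$\sum_iw_ix_ix_i^\top=I,\qquad \max_i\|x_i\|=\xi,\qquad \|g\|=\nu,\qquad \|a_v\|^2\le R(v)/\kappa. \tag{7}$$

Set

$$t_i=\langle x_i,g\rangle,\qquad \tau=\max_i|t_i|,\qquad q=\Big(\sum_iw_it_i^4\Big)^{1/2}.$$

Eq. 7 gives $\tau\le\xi\|g\|$ and $q\le\tau\|g\|$. Both lemmas use the inequality $e^u-1-u\le\frac35u^2$ for $|u|\le\frac12$, which follows from the power series and $e^{1/2}<1.65$.

**Lemma 4 (One Newton step).** *If $\tau\le\frac12$ and $\xi q\le\frac14$, then $\ell$ has a unique maximiser, and $\|\hat\theta-\theta^\star-g\|\le2q$.*

*Proof.* Uniqueness follows from strict concavity. If $q=0$, then $g=0$ and $\hat\theta=\theta^\star$, so assume $q>0$. Since $|(\log\sigma')'|=|1-2\sigma|\le1$,

$$e^{-|t|}w_i\le\sigma'(z_i+t)\le e^{|t|}w_i. \tag{8}$$

Integrating shows that $\rho_i=\sigma(z_i+t_i)-\sigma(z_i)-w_it_i$ satisfies

$$|\rho_i|\le w_i(e^{|t_i|}-1-|t_i|)\le\tfrac35w_it_i^2.$$

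Because $g=\sum_iw_it_ix_i$, Eq. 2 gives $\nabla\ell(\theta^\star+g)=-\sum_i\rho_ix_i$. For every unit vector $h$, Cauchy–Schwarz and Eq. 7 now yield

$$\langle\nabla\ell(\theta^\star+g),h\rangle\le\tfrac35\sum_iw_it_i^2\,|\langle x_i,h\rangle|\le\tfrac35q.$$

On the closed ball of radius $2q$ about $\theta^\star+g$, each margin differs from $z_i$ by at most $\tau+2\xi q\le1$. Hence $-\nabla^2\ell\succeq e^{-1}I$ there, by Eq. 8. The outward derivative of $\ell$ at every boundary point is thus at most $\frac35q-\frac2eq<0$. So the maximum over the ball is attained in its interior, and by concavity it is a global maximum. □

**Lemma 5 (One direction of the score).** *For every fixed unit vector $a$ and every $s>0$,*

$$\mathbb P\Big(\min\big\{\langle a,g\rangle,\tfrac1{2\xi}\big\}\ge s\Big)\le e^{-2s^2/5}.$$

*Proof.* The event is empty unless $s\le1/(2\xi)$. In that case the variables $U_i=s(y_i-\sigma(z_i))\langle a,x_i\rangle$ are independent and centred, with $|U_i|\le\frac12$ and $\sum_i\mathbb EU_i^2=s^2$. Therefore

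$$\mathbb Ee^{s\langle a,g\rangle}\le\prod_i\big(1+\tfrac35\mathbb EU_i^2\big)\le e^{3s^2/5},$$

and Markov's inequality at level $e^{s^2}$ gives the claim. □

*Proof of Theorem 1.* Apply Lemma 5 to two families of unit vectors.

- The first consists of the directions of the nonzero vectors $\pm a_v$ and $\pm x_i$. It has at most $2(|V|+|E|)\le2|V|^2$ members. Use $s_1=\sqrt{5\Lambda}$.
- The second is a maximal $\frac12$-separated subset $\mathcal N$ of the unit sphere. Comparing volumes gives $|\mathcal N|\le5^{d_0}$, and maximality gives $\|g\|\le2\max_{a\in\mathcal N}\langle a,g\rangle$. Use $s_2=\sqrt{5\Gamma/2}$.

Let $\mathcal G$ be the event that none of these tail events occurs. The two families contribute failure probabilities at most $2|V|^2e^{-2\Lambda}\le\delta/2$ and $5^{d_0}e^{-\Gamma}=\delta/2$.

On $\mathcal Q$ we have $\|g\|\le1/(2\xi)$, so each minimum in Lemma 5 equals $\langle a,g\rangle$. On $\mathcal G\cap\mathcal Q$, therefore,

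$$|\langle a_v,g\rangle|\le s_1\|a_v\|,\qquad \tau\le s_1\xi,\qquad \|g\|\le2s_2.$$

Moreover, $\mathcal Q$ gives $\tau\le\frac12$ and $\xi q\le\tau/2\le\frac14$. Lemma 4 applies, and

$$\boxed{\ \|\hat\theta-\theta^\star-g\|\le2q\le\tau/\xi\le\min\{s_1,\|g\|\}.\ } \tag{9}$$

The first term of the minimum gives $|\langle a_v,\hat\theta-\theta^\star\rangle|\le2s_1\|a_v\|$, which implies Eq. 4. The second gives $\|\hat\theta-\theta^\star\|\le2\|g\|\le4s_2=\sqrt{40\Gamma}$. This implies Eq. 5, because $F\succeq\kappa L\succeq\kappa\lambda_1I$ on $S$ in the original coordinates.

Finally, suppose $40\xi^2\Gamma\le1$, that is, $s_2\le1/(4\xi)$. Then $\mathcal G$ alone forces $\langle a,g\rangle<s_2$ for all $a\in\mathcal N$. Hence $\|g\|\le1/(2\xi)$, and $\mathcal G\subseteq\mathcal Q$. □

*Proof of Theorem 2.* Use the original coordinates, and let $P_\theta(y)$ be the probability of the outcome vector $y$. Its derivative in direction $h$ is $P_\theta(y)\langle\nabla\ell(\theta),h\rangle$. Under $P_\theta$, the second factor is centred with variance at most $\|h\|_L^2/4$, so its mean absolute value is at most $\|h\|_L/2$. Integrating along a segment gives

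$$\sum_y|P_{\theta+h}(y)-P_\theta(y)|\le\tfrac12\|h\|_L.$$

Put $\gamma_j=\lambda_j^{-1/2}$ for $j\le k$. If $\theta,\theta'\in\Theta_k$ differ only in sign $j$, then $\|\theta-\theta'\|_L=2$, so $\sum_y\min\{P_\theta(y),P_{\theta'}(y)\}\ge\frac12$. For every outcome, the errors $|\langle b_j,\tilde\theta-\theta\rangle|$ and $|\langle b_j,\tilde\theta-\theta'\rangle|$ sum to at least $2\gamma_j$. Their expectations under $P_\theta$ and $P_{\theta'}$ therefore sum to at least $\gamma_j$.

For $\theta$ uniform on $\Theta_k$, this and Cauchy–Schwarz give

$$\|\gamma\|_2\,\mathbb E\|\tilde\theta-\theta\|_2\ge\sum_{j\le k}\gamma_j\,\mathbb E|\langle b_j,\tilde\theta-\theta\rangle|\ge\tfrac12\|\gamma\|_2^2,$$

which proves Eq. 6. For $u\in\operatorname{null}(L)$, the parameters $\pm u$ have the same law, so one of them has risk at least $\|u\|_2$. This is unbounded when the null space is nontrivial. □

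## B THE RESISTANCE THRESHOLD

Part (a) of Proposition 3 reuses Lemma 4 with a finer estimate of $q$. For that estimate alone we use the following form of Talagrand's inequality (Klein & Rio, 2005, Theorem 1.1).

*Let $X_1,\dots,X_n$ be independent. Let $Z=\sup_f\sum_if_i(X_i)$, over a countable family of tuples of measurable functions with $|f_i|\le1$ and $\mathbb Ef_i(X_i)=0$. Put $W=2\mathbb EZ+\sup_f\sum_i\mathbb Ef_i(X_i)^2$. Then $\mathbb P(Z\ge\mathbb EZ+x)\le\exp(-x^2/(2W+3x))$ for all $x>0$.*

*Proof of Proposition 3(a).* Use the coordinates of Eq. 7, and put $\eta=\log(4/\delta)\le\Lambda$. Let $N$ be a norm with $N\le\|\cdot\|$. By duality, $Z=N(g)/\xi$ has the form above, with $W\le2\mathbb EZ+\xi^{-2}$. Take $x=\sqrt{2W\eta}+3\eta$, which is at most $\mathbb EZ+\sqrt{2\eta}/\xi+4\eta$. With probability at least $1-\delta/4$,

$$N(g)\le2\mathbb EN(g)+\sqrt{2\eta}+4\xi\eta\le2\mathbb EN(g)+2\sqrt\eta, \tag{10}$$

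where the last step uses $\xi^2\eta\le1/500$.

Apply Eq. 10 to $\|\cdot\|$, for which $\mathbb E\|g\|^2=d_0$, and to

$$N_4(u)=\Big(\xi^{-2}\sum_iw_i\langle x_i,u\rangle^4\Big)^{1/4}\le\|u\|.$$

Independence, $\mathbb E(y_j-\sigma(z_j))^4\le w_j$ and $\xi\le1$ give

$$\mathbb Et_i^4\le3\|x_i\|^4+\sum_jw_j\langle x_i,x_j\rangle^4\le(3\xi^2+\xi^4)\|x_i\|^2\le4\xi^2\|x_i\|^2.$$

Since $\sum_iw_i\|x_i\|^2=d_0$, it follows that $\mathbb EN_4(g)^4\le4d_0$. Thus, with probability at least $1-\delta/2$,

$$\|g\|\le2(\sqrt{d_0}+\sqrt\eta),\qquad q=\xi N_4(g)^2\le8\xi(2\sqrt{d_0}+\eta)\le24\sqrt{\Lambda/500}\le s_1/2.$$

The hypothesis also gives $\xi s_1\le\frac1{10}$. Apply Lemma 5 to the first family in the proof of Theorem 1. With probability at least $1-\delta/2$, we have $|\langle a_v,g\rangle|\le s_1\|a_v\|$ for all $v$, and $\tau\le\xi s_1\le\frac1{10}$.

On the intersection of the two events, $\xi q\le\frac1{20}$, so Lemma 4 applies. Its remainder is at most $2q\le s_1$, which gives Eq. 4. Eq. 5 follows from

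$$\|\hat\theta-\theta^\star\|^2\le(1+2\tau)^2\|g\|^2\le12(d_0+\eta)\le40\Gamma.\qquad\square$$

*Proof of Proposition 3(b).* The path has $d_0$ edges, each of resistance $1/m$. Hence $\xi^2=1/(m\kappa)$ and, by convexity, $R(v)\le d_0/m$. Put $p=\sigma(1)$, so that $\kappa=p(1-p)$, and let $K_j$ be the number of wins on edge $j$. The edge margins are free parameters. The maximiser therefore exists exactly when $0<K_j<m$ for every $j$, and its margins are then $\hat z_j=\log(K_j/(m-K_j))$.

*Existence.* We have $1-\delta\le(1-p^m)^{d_0}\le e^{-d_0p^m}$, so $d_0p^m\le2\delta$. The number $u=d_0/(2\delta)$ is at least 2, and $e^\Lambda\le8u\le u^4$. Consequently

$$m\log(1/p)\ge\log u\ge\Lambda/4. \tag{11}$$

This bounds $\xi^2\Lambda$ by an absolute constant.

*Bias.* Conditional on existence, the $\hat z_j$ are independent and identically distributed, with $|\hat z_j|\le\log m$. Before conditioning, $\varepsilon=K_j/m-p$ has mean zero, variance $\kappa/m$ and $\mathbb E|\varepsilon|^3=O(m^{-3/2})$. The event $|\varepsilon|>0.1$, which includes $K_j\in\{0,m\}$, has probability exponentially small in $m$. Expanding the log-odds to second order off that event gives the conditional moments

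$$\mathbb E\hat z_j-1=\frac\beta m+O(m^{-3/2}),\qquad \operatorname{Var}\hat z_j=O(1/m),\qquad \beta=\frac{2p-1}{2\kappa}>0.$$

By Chebyshev's inequality there are absolute constants $m_0,C_0$ such that, for $m\ge m_0$,

$$\sum_j(\hat z_j-1)\ge\frac{\beta d_0}{2m}-C_0\sqrt{\frac{d_0}m}$$

with conditional probability at least $\frac12$.

This sum is the difference between the reward errors at the two ends of the path. By assumption it is at most $2C\sqrt{d_0\Lambda/(m\kappa)}$ with conditional probability at least $\frac34$. The two events intersect, so

$$\frac\beta2\sqrt{\frac{d_0}m}\le C_0+2C\sqrt{\frac\Lambda\kappa}.$$

Since $\Lambda\ge1$, this bounds $\xi^2d_0/\Lambda$ in terms of $C$. If $m<m_0$, Eq. 11 bounds $\Lambda$, and hence $d_0$, by an absolute constant, and the same conclusion holds. □
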